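# Probabilistic Error Bounds for General Floating Point Summation That Are Optimal within a Constant Factor under Mean Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the forward error of floating point summation in an arbitrary fixed order, in the model where the roundoffs are mean independent and bounded by $u$. Let $B_\delta$ be the expected shortfall at level $\delta$ of the error obtained when all roundoffs are replaced by independent random signs $\pm u$. We prove that the error is at most $B_\delta$ with probability at least $1-\delta$. If $\delta\le1/10$ and $u\le1/5$, no number below $B_\delta/10$ has this property throughout the model. Both statements hold to all orders, for every computational tree and every input, with no restriction on the number $n$ of summands or the tree height $h$.

We also derive two closed-form bounds. The first removes the factor $\ln n$ from the general summation bounds of Hallman and Ipsen and never exceeds those bounds. The second replaces their exponential growth in $hu^2$ by a factor of order $\sqrt{1+nu^2}/\delta$. For $\delta\le1/10$ and $u\le1/5$, the first is optimal within a constant for every input when $2hu^2\ln(2/\delta)\le1$, and the second is attained within a constant by some inputs when $(n-1)u^2\ge16\ln(2/\delta)$. All lower bounds refer to the model, not to a particular rounding mode.

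## 1. Introduction

A sum $s_n=x_1+\dots+x_n$ can be evaluated in many orders, each described by a computational tree. For a given tree and given inputs, we look for the smallest bound on the forward error $e_n=\hat s_n-s_n$ that holds with a prescribed probability. The roundoffs are assumed only to be mean independent and bounded by $u$.

Let $h$ be the height of the tree, $s_2,\dots,s_n$ the exact partial sums, and

$$\sigma\equiv\Big(\sum_{k=2}^n s_k^2\Big)^{1/2},\qquad \rho_n\equiv u\sqrt{2h\ln(2n/\eta)} .$$

Hallman and Ipsen [1, Section 2.4] proved that if $\rho_n<1$, then with probability at least $1-(\delta+\eta)$,

$$|e_n|\le \frac{u\sigma\sqrt{2\ln(2/\delta)}}{1-\rho_n}. \tag{1.1}$$

They later dropped the restriction on $\rho_n$ and obtained, with the same probability,

$$|e_n|\le u\sigma\sqrt{2\ln(2/\delta)}\,\Big(1+\sqrt2\,\rho_n\exp(\rho_n^2)\Big). \tag{1.2}$$

This is [2, Corollary 2.14]. In [2, Theorem 2.12], the number $n$ in $\rho_n$ is reduced to a count of certain nodes.

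To our knowledge, these are the best all-orders bounds of their form for general trees. Related results include martingale bounds in terms of $\sum_k|x_k|$ for sum-product algorithms [3], Chebyshev bounds from variance estimates [4], and an exact recurrence for the mean square error on trees whose disjoint subtrees round independently [5]. We know of no matching lower bounds for the error tails on general trees.

We determine the best possible bound within a constant factor (Section 2). We then derive closed forms in terms of the height (Section 3) and for very deep trees (Section 4).

### 1.1. Contributions

Throughout, $Q_\delta$ denotes the best possible bound with failure probability $\delta$ (Definition 1.2), and

$$\lambda\equiv\sqrt{2\ln(2/\delta)},\qquad \rho\equiv\lambda u\sqrt h .$$

The upper bounds on $Q_\delta$ below hold for all $0<u<1$ and $0<\delta<1$. The lower bounds and the simulation result assume $u\le1/5$ and $\delta\le1/10$.

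**General summation.** Our main result (Theorem 2.6) is that, for every tree and every input,

$$B_\delta/10\le Q_\delta\le B_\delta ,$$

where $B_\delta$ is the expected shortfall of the error under independent roundoffs $\pm u$. The value of $B_\delta$ can be estimated within a constant factor, with high confidence, from $\mathcal O(1/\delta)$ simulations of cost $\mathcal O(n)$ each (Corollary 2.7).

**Bounds in terms of the height.** We show (Theorem 3.2) that

$$Q_\delta\le u\,K\exp(\rho+\rho^2/2),$$

where $K\le\lambda\sigma$ is an explicit norm of the vector of partial sums. At equal total failure probability, this never exceeds (1.1) or (1.2) (Remark 3.3). If $\rho\le1$, which covers the range where (1.1) applies, then $Q_\delta$ equals $uK$ within absolute constants (Theorem 3.4).

**Deep trees.** For every tree (Theorem 4.1),

$$Q_\delta\le \frac{u\sigma}{\delta}\sqrt{\mathrm e\,\lceil (n-1)u^2\rceil}.$$

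If $(n-1)u^2\ge8\lambda^2$, sequential summation attains this within a constant for suitable inputs (Theorem 4.2). It follows that the best bounds for independent and for mean-independent roundoffs can differ by an arbitrarily large factor (Remark 4.3).

### 1.2. Model for roundoff error

We use the standard model [6]: the $k$th addition returns the sum of its operands times $1+\delta_k$. The inputs are exact, overflow and underflow are excluded, and the order of the additions is fixed in advance.

**Model 1.1** ([7, 1]). Let $0<u<1$. The roundoffs $\delta_2,\dots,\delta_n$, numbered in the order in which they occur, are *admissible* if they are random variables with

$$|\delta_k|\le u,\qquad \mathbb E(\delta_k\mid\delta_2,\dots,\delta_{k-1})=0,\qquad 2\le k\le n .$$

Stochastic rounding produces admissible roundoffs if $u$ is taken as twice the unit roundoff [8].

**Definition 1.2.** For a fixed summation order and fixed inputs, $Q_\delta$ is the smallest $t\ge0$ such that $\mathbb P(|e_n|>t)\le\delta$ for all admissible roundoffs.

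The smallest value exists because $e_n$ is bounded and tail probabilities are right continuous. Every bound that follows from Model 1.1 alone is at least $Q_\delta$. A specific rounding mode can do better, for instance when some additions are exact.

### 1.3. Probability theory

We need the expected shortfall and a few of its standard properties. We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ and $t_+=\max\{t,0\}$.

**Definition 1.3** (Expected shortfall [9]). For a bounded random variable $X$ and $0<\delta<1$,

$$\mathrm{ES}_\delta(X)\equiv\inf_{t\ge0}\Big\{t+\frac1\delta\,\mathbb E(|X|-t)_+\Big\}.$$

This is the average of $|X|$ over its worst $\delta$-fraction of outcomes.

**Lemma 1.4.** We have

$$\mathrm{ES}_\delta(X)=\max\{\mathbb E(|X|Z):\ 0\le Z\le1/\delta,\ \mathbb EZ\le1\}. \tag{1.3}$$

Hence $\mathrm{ES}_\delta$ is a norm. Moreover:

- (a) $\mathbb P(|X|>\mathrm{ES}_\delta(X))\le\delta$.
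- (b) $\mathbb E|X|\le\mathrm{ES}_\delta(X)\le\delta^{-1/p}\|X\|_p$ for $p\ge1$.
- (c) $\mathrm{ES}_{\delta'}(X)\le(\delta/\delta')\,\mathrm{ES}_\delta(X)$ for $\delta'\le\delta$.

*Proof.* For all $t\ge0$ and all $Z$ in (1.3), $|X|Z\le tZ+(|X|-t)_+/\delta$. To get equality in expectation, let $t$ be the smallest number with $\mathbb P(|X|>t)\le\delta$. Put $Z=1/\delta$ on $\{|X|>t\}$ and $Z=0$ on $\{|X|<t\}$, and choose its value on $\{|X|=t\}$ so that $\mathbb EZ=1$.

This $t$ is at most $\mathrm{ES}_\delta(X)$, which gives (a). For (b), use $Z=1$ and Hölder's inequality. Part (c) follows from the definition. ∎

## 2. General summation

We set up expressions for the error (Section 2.1), compare admissible roundoffs with random signs (Section 2.2), prove that the resulting bound is optimal (Section 2.3), and show how to estimate it (Section 2.4).

General summation [6, Algorithm 4.1] keeps a pool that initially holds $x_1,\dots,x_n$, where $n\ge2$. In step $k=2,\dots,n$, it replaces two members of the pool by their sum, whose exact value is $s_k$.

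**Computational tree.** The inputs are the leaves. We reserve the word *node* for the additions $2,\dots,n$, so node $n$ is the root. We write $j\prec k$ if $j$ is a proper descendant of $k$, and $j\preceq k$ if equality is allowed. The relation $j\prec k$ implies $j<k$. The ancestors of any node form a chain of at most $h$ nodes.

### 2.1. Explicit expressions for the error

Regard the error $e_k$ at node $k$ as a function of the vector of roundoffs $d=(d_2,\dots,d_n)$. Let $f_k$ be the sum of the errors at the two children of $k$, where a leaf has error zero. The computed value at node $k$ is $(s_k+f_k)(1+d_k)$, so

$$e_k=f_k+(s_k+f_k)\,d_k. \tag{2.1}$$

Induction over the tree gives the following formula.

**Lemma 2.1** ([1, Section 2.1]). For $2\le k\le n$,

$$e_k(d)=\sum_{j\preceq k}s_jd_j\prod_{j\prec i\preceq k}(1+d_i). \tag{2.2}$$

In particular, $e_k$ is affine in each $d_j$. The next expression isolates the contribution of one subtree.

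**Lemma 2.2.** Let $d^{(k)}$ be $d$ with all entries $d_j$, $j\preceq k$, replaced by zero. Then

$$e_n(d)=e_k(d)\prod_{k\prec i\preceq n}(1+d_i)+e_n(d^{(k)}).$$

*Proof.* In (2.2) for the root, the summands with $j\preceq k$ add up to the first term. The other summands contain no $d_i$ with $i\preceq k$, because $j\preceq i\preceq k$ implies $j\preceq k$. ∎

### 2.2. Comparison with random signs

Let $\varepsilon=(\varepsilon_2,\dots,\varepsilon_n)$ consist of independent signs, each equal to $\pm1$ with probability $1/2$. Define

$$r_k\equiv e_k(u\varepsilon),\qquad R\equiv r_n,\qquad P_k\equiv\prod_{k\prec i\preceq n}(1+u\varepsilon_i),\qquad B_\delta\equiv\mathrm{ES}_\delta(R).$$

The products $P_k$ are positive and have mean one. The number $B_\delta$ depends only on the tree, the inputs, $u$ and $\delta$.

**Lemma 2.3.** For all admissible roundoffs and every convex $\phi:\mathbb R\to\mathbb R$, we have $\mathbb E\,\phi(e_n)\le\mathbb E\,\phi(R)$. Consequently $Q_\delta\le B_\delta$.

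*Proof.* For $1\le k\le n$ set

$$F_k(d_2,\dots,d_k)\equiv\mathbb E\,\phi\big(e_n(d_2,\dots,d_k,u\varepsilon_{k+1},\dots,u\varepsilon_n)\big).$$

Since $e_n$ is affine in $d_k$, the function $F_k$ is convex in $d_k$. On $[-u,u]$ it lies below its chord:

$$F_k(d_2,\dots,d_k)\le F_{k-1}(d_2,\dots,d_{k-1})+\frac{d_k}{2u}\big(F_k(d_2,\dots,d_{k-1},u)-F_k(d_2,\dots,d_{k-1},-u)\big).$$

When admissible roundoffs are substituted, the last term has mean zero. Thus

$$\mathbb E\,\phi(e_n)=\mathbb EF_n\le\dots\le F_1=\mathbb E\,\phi(R).$$

The choice $\phi(x)=(|x|-t)_+$ gives $\mathrm{ES}_\delta(e_n)\le B_\delta$. Now apply Lemma 1.4(a). ∎

The chord argument goes back to Hoeffding [10]. Bentkus [11] uses comparisons of this kind to derive tail bounds for martingales. Our main task is to show that little is lost in Lemma 2.3.

### 2.3. Optimality for every tree and every input

We first bound the shortfall of $R$ in terms of the nodes at which the error crosses a threshold (Lemma 2.4). We then show that, if such crossings are frequent, some admissible roundoffs produce a large error (Lemma 2.5). The two steps adapt ideas from the inequalities of Hoffmann-Jørgensen [12] and Ottaviani for sums of independent variables; see [13, Chapter 6]. Here the partial sums of a sequence are replaced by subtrees whose errors are rescaled by all their ancestors.

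For a threshold $a\ge0$, define

$$A_k\equiv\{|r_k|>a,\text{ and }|r_j|\le a\text{ for all }j\prec k\},\qquad \pi_k\equiv\mathbb P(A_k),\qquad\beta(a)\equiv\sum_{k=2}^n\pi_k,$$

$$L_k\equiv\{|r_j|\le a\text{ for all }j<k\text{ with }j\not\prec k\}.$$

We use three facts.

- **(F1)** If $|r_j|>a$, then $A_i$ occurs for some $i\preceq j$. To see this, take a minimal $i\preceq j$ with $|r_i|>a$.
- **(F2)** $A_k\cap L_k$ is the event that $k$ is the smallest index with $|r_k|>a$. These events are disjoint.
- **(F3)** $A_k$ is determined by the signs $\varepsilon_j$ with $j\preceq k$, and $L_k$ by the other signs. Indeed, if $j<k$ and $j\not\prec k$, then the subtrees of $j$ and $k$ are disjoint.

**Lemma 2.4** (Shortfall from crossings). If $\beta\equiv\beta(a)<1$, then

$$\mathbb E(|R|-a)_+\le\frac{\beta}{1-\beta}\,J,\qquad J\equiv2(1+u)a+u\max_k|s_k| .$$

*Proof.* Put $D\equiv\mathbb E(|R|-a)_+$ and $R_k\equiv e_n((u\varepsilon)^{(k)})$. Lemma 2.2 gives $R=r_kP_k+R_k$.

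Since $e_n$ is affine in each roundoff, $R_k$ is the conditional expectation of $R$ given the signs outside the subtree of $k$. Jensen's inequality yields

$$\mathbb E(|R_k|-a)_+\le D .$$

On $A_k$, both children of $k$ have errors of magnitude at most $a$, so $|r_k|\le J$ by (2.1). Hence, on $A_k$,

$$(|R|-a)_+\le JP_k+(|R_k|-a)_+ .$$

The right side depends only on signs outside the subtree of $k$. It is therefore independent of $A_k$, and its mean is at most $J+D$. By (F1), the events $A_k$ cover $\{|R|>a\}$. Thus

$$D\le\sum_{k=2}^n\mathbb E\big[(|R|-a)_+\mathbf 1_{A_k}\big]\le\beta\,(J+D).$$

Since $D$ is finite, we can solve for it. ∎

**Lemma 2.5** (Crossings from quantiles). Let $\delta\le1/10$ and $t\equiv Q_\delta$. Then

$$u\max_k|s_k|\le t,\qquad \beta(2t)\le6\delta/5 .$$

*Proof.* The roundoffs that equal $u\varepsilon_k$ at one node $k$ and vanish elsewhere are admissible. They give $|e_n|=u|s_k|$ with probability one, which proves the first inequality.

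*Stopped roundoffs.* Take $a=2t$. Let $\nu$ be the smallest index with $|r_\nu|>a$, and $\nu=n$ if there is none. Define

$$\delta_j\equiv u\varepsilon_j\mathbf 1_{\{j\le\nu\}} .$$

The event $\{j\le\nu\}$ and the roundoffs $\delta_2,\dots,\delta_{j-1}$ are determined by $\varepsilon_2,\dots,\varepsilon_{j-1}$. So this sequence is admissible, and its error satisfies $\mathbb P(|e_n|>t)\le\delta$.

*Errors from other subtrees.* Let $O_k$ be the error at the root when the roundoff is $u\varepsilon_j$ at the nodes $j<k$ with $j\not\prec k$, and zero elsewhere. These roundoffs are also admissible, so

$$\mathbb P(|O_k|>t)\le\delta .$$

The pair $(O_k,\mathbf 1_{L_k})$ is independent of $A_k$ by (F3).

On $A_k\cap L_k$ we have $\nu=k$, so the stopped roundoffs vanish at all proper ancestors of $k$. Lemma 2.2 then gives $e_n=r_k+O_k$. If also $|O_k|\le t$, then $|e_n|>t$. By (F2),

$$\delta\ge\sum_{k=2}^n\pi_k\,\mathbb P\big(L_k\cap\{|O_k|\le t\}\big).$$

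*Summing over the nodes.* By (F1), the event $L_k$ fails with probability at most $\sum_{j<k}\pi_j$. Since $x\mapsto(1-\delta-x)_+$ is nonincreasing,

$$\delta\ge\sum_{k=2}^n\pi_k\Big(1-\delta-\sum_{j<k}\pi_j\Big)_+\ge\int_0^{\beta(2t)}(1-\delta-x)_+\,dx .$$

If $\beta(2t)>6\delta/5$, the integral is at least $\frac{6\delta}5\big(1-\frac{8\delta}5\big)\ge1.008\,\delta$. This is a contradiction. ∎

We can now prove the main result.

**Theorem 2.6.** Fix any summation order and any inputs, and let $0<u<1$ and $0<\delta<1$. For all admissible roundoffs, with probability at least $1-\delta$,

$$|\hat s_n-s_n|\le B_\delta .$$

If $\delta\le1/10$, then $B_\delta\le\frac{97+60u}{11}\,Q_\delta$. In particular, for $\delta\le1/10$ and $u\le1/5$,

$$B_\delta/10\le Q_\delta\le B_\delta .$$

*Proof.* The first assertion is Lemma 2.3. For the second, put $t=Q_\delta$ and $a=2t$. Lemma 2.5 gives

$$J\le(5+4u)\,t,\qquad\frac{\beta}{1-\beta}\le\frac{1.2\,\delta}{0.88}=\frac{15}{11}\,\delta .$$

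By Definition 1.3 and Lemma 2.4,

$$B_\delta\le a+\frac1\delta\,\mathbb E(|R|-a)_+\le\Big(2+\frac{15}{11}(5+4u)\Big)t=\frac{97+60u}{11}\,t .$$

For $u\le1/5$ the factor is at most $109/11<10$. ∎

Thus, for $\delta\le1/10$ and $u\le1/5$, no analysis based only on Model 1.1 can improve on $B_\delta$ by more than a factor of 10, on any tree or input. The proof of the lower bound uses only roundoffs with values in $\{-u,0,u\}$.

Theorem 2.6 also covers shifted summation with shift $c$, which is general summation on $2n+1$ inputs when $nc$ is exact [1, Section 3.2]. It does not cover compensated summation, whose computational graph is not a tree.

### 2.4. Estimating the bound

The shortfall of $R$ can be dominated by events far rarer than $\delta$, which makes direct sampling unreliable. We show that an ordinary quantile of the largest intermediate error can be used instead. Let

$$M\equiv\max_{2\le k\le n}|r_k|,\qquad M_\delta\equiv\min\{a\ge0:\ \mathbb P(M>a)\le\delta\}.$$

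**Corollary 2.7.** If $\delta\le1/10$ and $u\le1/5$, then

$$M_\delta/3\le B_\delta\le6M_\delta .$$

Moreover, let $M^*$ be the $\lceil\ell\delta/2\rceil$th largest of $\ell$ independent samples of $M$. With probability at least $1-2\exp(-\ell\delta/12)$,

$$B_\delta\le6M^*\le72B_\delta .$$

*Proof.* Take $a=M_\delta$. Since $L_k\supseteq\{M\le a\}$, facts (F2) and (F3) give

$$\delta\ge\mathbb P(M>a)=\sum_k\pi_k\,\mathbb P(L_k)\ge(1-\delta)\,\beta(a).$$

Hence $\beta/(1-\beta)\le\delta/(1-2\delta)\le5\delta/4$.

By (2.1), one of the two values of $\varepsilon_k$ gives $|r_k|=|f_k|+u|s_k+f_k|\ge u|s_k|$. So $\mathbb P(M\ge u|s_k|)\ge1/2$, which forces $u|s_k|\le a$ for every $k$. Thus $J\le3.4a$, and Lemma 2.4 yields $B_\delta\le5.25a$.

Conversely, apply Lemma 2.5 with $\delta'=5\delta/6$. Together with (F1), it gives $\mathbb P(M>2Q_{\delta'})\le\delta$. By Lemmas 2.3 and 1.4(c),

$$M_\delta\le2Q_{\delta'}\le2B_{\delta'}\le2.4B_\delta .$$

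Finally, $\mathbb P(M\ge M_\delta)\ge\delta$ and $\mathbb P(M>M_{\delta/4})\le\delta/4$. By the Chernoff bounds for binomial variables, $\mathbb P(M^*<M_\delta)\le\exp(-\ell\delta/8)$ and $\mathbb P(M^*>M_{\delta/4})\le\exp(-\ell\delta/12)$. Also $M_{\delta/4}\le3B_{\delta/4}\le12B_\delta$. ∎

One sample of $M$ takes $\mathcal O(n)$ exact arithmetic operations by (2.1). Estimating roundoff by random perturbations is an established practice [14]. Corollary 2.7 shows that, if the error is monitored at every node, such simulations determine the worst case over Model 1.1 within a constant.

## 3. Closed-form bounds in terms of the height

We bound the even moments of $R$ (Section 3.1), deduce a closed-form upper bound (Section 3.2), and show that it is optimal for $\rho\le1$ (Section 3.3).

For a vector $w=(w_2,\dots,w_n)$ let

$$R_w\equiv u\sum_{k=2}^nw_k\varepsilon_kP_k,\qquad\tau\equiv u\sqrt h .$$

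Then $R=R_s$ for $s=(s_2,\dots,s_n)$. The summands of $R_w$ are orthogonal, because for $k<k'$ the sign $\varepsilon_k$ does not occur in $P_k$ or in $\varepsilon_{k'}P_{k'}$. In particular, $\mathbb ER^2\ge(u\sigma)^2$.

### 3.1. Moments

The proof below counts diagrams, as in the moment formulas for Gaussian polynomials [15].

**Lemma 3.1.** For every even integer $p\ge2$,

$$\mathbb ER_w^p\le(u\|w\|_2)^p\,(p-1)!!\,\exp\Big(\tbinom p2\tau^2\Big)\cosh\big((p-1)\sqrt p\,\tau\big).$$

*Proof.* Expand $R_w^p$ as a sum over tuples $(k_1,\dots,k_p)$ of nodes.

*One tuple.* Let $c_j$ be the number of indices $i$ with $k_i=j$, and $m_j$ the number with $k_i\prec j$. Then

$$\mathbb E\prod_{i=1}^p\varepsilon_{k_i}P_{k_i}=\prod_{j=2}^n\mathbb E\big[\varepsilon_j^{c_j}(1+u\varepsilon_j)^{m_j}\big].$$

For even $c_j$, the $j$th factor equals $\sum_l\binom{m_j}{2l}u^{2l}$. This is at most $\exp\big(\binom{m_j}2u^2\big)$, because $\binom m{2l}\le\binom m2^l/l!$. For odd $c_j$, the factor equals $\sum_l\binom{m_j}{2l+1}u^{2l+1}$, which is at most $um_j$ times the same exponential.

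Two nodes have at most $h$ common ancestors, so $\sum_j\binom{m_j}2\le\binom p2h$. Therefore

$$0\le\mathbb E\prod_{i=1}^p\varepsilon_{k_i}P_{k_i}\le\exp\Big(\tbinom p2\tau^2\Big)\prod_{j:\,c_j\text{ odd}}um_j. \tag{3.1}$$

*Diagrams.* A diagram consists of a set $U\subseteq\{1,\dots,p\}$, a partition of its complement into pairs, and a map $g:U\to\{1,\dots,p\}$ with $g(i)\ne i$. It *fits* a tuple if $k_i=k_{i'}$ for every pair $\{i,i'\}$, and $k_{g(i)}\prec k_i$ for every $i\in U$.

Given a tuple, put into $U$ one index $i$ with $k_i=j$ for each $j$ with odd $c_j$. Pair the remaining indices so that paired nodes coincide. There are then $\prod_{c_j\text{ odd}}m_j$ maps $g$ that make the diagram fit. So the last product in (3.1) is at most the sum of $u^{|U|}$ over all diagrams that fit the tuple.

*One diagram.* Fix a diagram and sum $\prod_i|w_{k_i}|$ over the tuples that it fits. If there is such a tuple, then $g$ has no cycle, since $\prec$ is a strict order. Hence a nonempty $U$ contains an index $i\notin g(U)$.

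The only constraint on this $k_i$ is that it be an ancestor of $k_{g(i)}$. By the Cauchy–Schwarz inequality, summing over $k_i$ contributes at most $\sqrt h\,\|w\|_2$. Remove $i$ and repeat until $U$ is empty. Each pair then contributes $\|w\|_2^2$. The total is at most $h^{|U|/2}\|w\|_2^p$.

*Counting.* The size $q=|U|$ is even. With $(-1)!!=1$, the number of diagrams of size $q$ is

$$\binom pq(p-q-1)!!\,(p-1)^q=(p-1)!!\,\frac{p(p-2)\cdots(p-q+2)}{q!}\,(p-1)^q\le(p-1)!!\,\frac{\big((p-1)\sqrt p\big)^q}{q!}.$$

Multiplying by $u^qh^{q/2}=\tau^q$ and summing over even $q$ gives the hyperbolic cosine. ∎

### 3.2. Upper bound

The bound is expressed through the norm

$$K\equiv\min_{s=v+w}\big(\|v\|_1+\lambda\|w\|_2\big)\le\min\Big\{\sum_{k=2}^n|s_k|,\ \lambda\sigma\Big\}.$$

Montgomery-Smith [16] showed that this norm governs the tails of linear combinations of random signs.

**Theorem 3.2.** For every tree and input, and all $0<u<1$ and $0<\delta<1$,

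$$Q_\delta\le B_\delta\le uK\exp(\rho+\rho^2/2)\le u\sigma\sqrt{2\ln(2/\delta)}\,\exp(\rho+\rho^2/2).$$

*Proof.* If $s=v+w$, then $B_\delta\le\mathrm{ES}_\delta(R_v)+\mathrm{ES}_\delta(R_w)$. We bound the two terms separately.

*The term $R_w$.* We choose the moment order as in Philips and Nelson [17]. Let $p$ be the largest even integer with $p-1\le\lambda^2$. Since $\lambda^2>1$, we have $p\ge2$.

The numbers $\mu_q\equiv(q-1)!!/\lambda^q$, for even $q\ge0$, satisfy $\mu_q/\mu_{q-2}=(q-1)/\lambda^2$. So $\mu_p$ is the smallest of them, and

$$\mu_p\cosh(\lambda^2)\le\sum_{q\text{ even}}\mu_q\frac{\lambda^{2q}}{q!}=\exp(\lambda^2/2).$$

Hence $\mu_p\le2\exp(-\lambda^2/2)=\delta$. Lemmas 1.4(b) and 3.1 now give

$$\mathrm{ES}_\delta(R_w)\le u\lambda\|w\|_2\exp\Big(\frac{(p-1)\tau^2}2+\frac{(p-1)\tau}{\sqrt p}\Big)\le u\lambda\|w\|_2\exp(\rho^2/2+\rho).$$

*The term $R_v$.* For real $q\ge1$, we have $\mathbb EP_k^q\le\cosh(qu)^h\le\exp(q^2\tau^2/2)$. Since $1/\delta\le\exp(\lambda^2/2)$, Lemma 1.4(b) gives

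$$\mathrm{ES}_\delta(P_k)\le\exp\Big(\frac{\lambda^2}{2q}+\frac{q\tau^2}2\Big).$$

If $\lambda\ge\tau$, the choice $q=\lambda/\tau$ yields $\mathrm{ES}_\delta(P_k)\le\exp(\rho)$. If $\lambda<\tau$, the same bound follows from $\mathrm{ES}_\delta(P_k)\le\mathbb EP_k/\delta\le\exp(\lambda^2/2)$. By the triangle inequality, $\mathrm{ES}_\delta(R_v)\le u\|v\|_1\exp(\rho)$.

Add the two bounds and minimize over $v$ and $w$. ∎

**Remark 3.3.** To compare with (1.1) and (1.2), apply Theorem 3.2 with failure probability $\delta+\eta<1$. Then $\lambda\le\sqrt{2\ln(2/\delta)}$ and $\rho\le\rho_n$. This remains true if $n$ in $\rho_n$ is replaced by any positive integer.

Theorem 3.2 implies (1.1), because $\rho+\rho^2/2\le-\ln(1-\rho)$ for $\rho<1$. It implies (1.2), because

$$\mathrm e^\zeta\le1+\sqrt2\,\rho\,\mathrm e^{\rho^2},\qquad\zeta\equiv\rho+\rho^2/2 .$$

For $\rho\ge1$, this inequality follows from

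$$\mathrm e^{\rho-\rho^2/2}\le\sqrt{\mathrm e}\le\sqrt2+\mathrm e^{-1}\le\sqrt2\,\rho+\mathrm e^{-\rho^2}.$$

For $0<\rho\le1$, use $(\mathrm e^\zeta-1)/\zeta\le\exp(\zeta/2+\zeta^2/24)$, together with $\zeta\le3\rho/2$ and $\ln(1+\rho/2)\le\rho/2-\rho^2/12$, to get

$$\ln\frac{\mathrm e^\zeta-1}{\rho\,\mathrm e^{\rho^2}}\le\rho-\frac{71}{96}\rho^2\le\frac{24}{71}<\ln\sqrt2 .$$

### 3.3. Lower bound

We have not tried to optimize the constant in the next theorem.

**Theorem 3.4.** Let $\delta\le1/10$, $u\le1/5$ and $\rho\le1$. For every tree and input,

$$uK/1000\le Q_\delta\le5uK .$$

*Proof.* The upper bound follows from Theorem 3.2, since $\mathrm e^{3/2}<5$.

For the lower bound, note that $\tau\le1/\lambda\le(2\ln20)^{-1/2}$. Lemma 3.1 gives

$$\mathbb ER^4\le3\exp(6\tau^2)\cosh(6\tau)\,(u\sigma)^4\le49\,(u\sigma)^4 .$$

Hölder's inequality $\|R\|_2^3\le\|R\|_1\|R\|_4^2$ and $\|R\|_2\ge u\sigma$ imply $\mathbb E|R|\ge u\sigma/7$. By Lemma 1.4(b) and Theorem 2.6,

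$$\|R\|_4\le\sqrt7\,u\sigma\le7\sqrt7\,B_\delta\le70\sqrt7\,Q_\delta. \tag{3.2}$$

The norm dual to $K$ is $\max\{\|z\|_\infty,\|z\|_2/\lambda\}$. Hence there is a vector $z$ with $\|z\|_\infty\le1$, $\|z\|_2\le\lambda$, all $s_kz_k\ge0$, and $\sum_ks_kz_k=K$.

Let $G\equiv\prod_k(1+z_k\varepsilon_k/2)$. Under the probability density $G$, the signs are independent with means $z_k/2$. Since $e_n$ is affine in each roundoff,

$$\mathbb E(RG)=\frac u2\sum_{k=2}^ns_kz_k\prod_{k\prec j\preceq n}\Big(1+\frac{uz_j}2\Big)\ge\frac{uK}4 .$$

Here we used that each product is at least $1-\frac u2\sum_{j\succ k}|z_j|\ge1-\rho/2\ge1/2$.

On the other hand, $\mathbb EG^2\le\exp(\lambda^2/4)=(2/\delta)^{1/2}$. Random signs are admissible, so $\mathbb P(|R|>Q_\delta)\le\delta$. Splitting the expectation at $|R|=Q_\delta$ and applying Hölder's inequality gives

$$\mathbb E(RG)\le Q_\delta+\delta^{1/4}\|R\|_4\|G\|_2\le Q_\delta+2^{1/4}\|R\|_4\le222\,Q_\delta,$$

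where the last step uses (3.2). Thus $uK\le888\,Q_\delta$. ∎

For $\rho\le1$, therefore, the tree influences the best bound only through the magnitudes of its partial sums, up to constants.

## 4. Closed-form bounds for deep trees

Both (1.2) and Theorem 3.2 grow exponentially in $hu^2$. We derive a bound that grows only like $\sqrt{nu^2}$ (Section 4.1), and use Theorem 2.6 to show that this rate is attained (Section 4.2).

### 4.1. Upper bound

**Theorem 4.1.** For every tree and input, and all $0<u<1$ and $0<\delta<1$,

$$Q_\delta\le B_\delta\le\frac{u\sigma}\delta\sqrt{\mathrm e\,\lceil(n-1)u^2\rceil}.$$

*Proof.* Let $b\equiv\lceil u^{-2}\rceil$. We partition the nodes into blocks. As long as the remaining nodes contain a downward path with more than $b$ nodes, choose a remaining node whose longest downward path has exactly $b$ remaining nodes. Remove it together with its remaining descendants as one block. The nodes left at the end, which include the root, form the last block.

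Every block except the last has at least $b$ nodes. So the number $N$ of blocks satisfies $(N-1)b<n-1$, and hence $N\le\lceil(n-1)u^2\rceil$.

Let $v(V)$ be the top node of block $V$. Then

$$R=\sum_VY_V\,P_{v(V)},\qquad Y_V\equiv u\sum_{k\in V}s_k\varepsilon_k\prod_{k\prec j\preceq v(V)}(1+u\varepsilon_j).$$

Each product in $Y_V$ has at most $b-1\le u^{-2}$ factors. By orthogonality,

$$\mathbb EY_V^2\le u^2(1+u^2)^{b-1}\sum_{k\in V}s_k^2\le\mathrm e\,u^2\sum_{k\in V}s_k^2 .$$

The factor $P_{v(V)}$ is positive, has mean one, and is independent of $Y_V$. By the Cauchy–Schwarz inequality,

$$\mathbb E|R|\le\sum_V\mathbb E|Y_V|\le u\sigma\sqrt{\mathrm eN}.$$

Now apply Lemma 1.4(b) with $p=1$. ∎

### 4.2. Lower bound

**Theorem 4.2.** Let $\delta\le1/10$, $u\le1/5$ and $(n-1)u^2\ge16\ln(2/\delta)$. There are inputs $x_k\in\{-1,0,1\}$ with $\sigma>0$ for which sequential summation has

$$Q_\delta\ge\frac{u\sigma}{170\,\delta}\sqrt{(n-1)u^2}.$$

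*Proof.* Put

$$b\equiv\lceil16/u^2\rceil\le17/u^2,\qquad N\equiv\Big\lfloor\frac{n-1}{2b}\Big\rfloor .$$

Since $(n-1)u^2\ge34$, we have $N\ge1$ and $N\ge(n-1)u^2/68$.

Let $k_i\equiv2+(i-1)b$ for $1\le i\le N$. Choose the inputs, with $x_1=0$, so that $s_k=1$ at the nodes $k_i$ and $s_k=0$ at all other nodes. Then $\sigma=\sqrt N$ and $R=u\sum_i\varepsilon_{k_i}P_{k_i}$.

*The mean of $|R|$.* For nonnegative numbers $p_i$ and any choice of signs,

$$\Big|\sum_i\pm p_i\Big|\ge\sum_ip_i-2\sum_{i<j}\min\{p_i,p_j\}.$$

Indeed, the right side is at most the largest $p_i$ minus the sum of the others.

Since $\mathbb E\sqrt{1+u\varepsilon_k}\le1-u^2/8$, we have for $i<j$

$$\mathbb E\min\{P_{k_i},P_{k_j}\}\le\mathbb E\sqrt{P_{k_i}P_{k_j}}\le(1-u^2/8)^{(j-i)b}\le\mathrm e^{-2(j-i)} .$$

Therefore

$$\mathbb E|R|\ge uN\Big(1-\frac2{\mathrm e^2-1}\Big)\ge\frac{2uN}3 .$$

*The shortfall.* Write $P\equiv P_{k_N}$. Then $R=r_{k_N}P$ with independent factors, so $\mathbb E|r_{k_N}|=\mathbb E|R|$. The product $P$ has $n-k_N\ge(n-1)/2$ factors, which gives

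$$\mathbb E\sqrt P\le\exp\big(-(n-1)u^2/16\big)\le\delta/2 .$$

By Markov's inequality, the event $A\equiv\{P>1/4\}$ has probability at most $\delta$. Since $\mathbb EP=1$, we also have $\mathbb E(P\mathbf 1_A)\ge3/4$. Taking $Z=\mathbf 1_A/\delta$ in (1.3) gives

$$B_\delta\ge\frac{3\,\mathbb E|R|}{4\delta}\ge\frac{u\sigma\sqrt N}{2\delta}\ge\frac{u\sigma}{17\,\delta}\sqrt{(n-1)u^2}.$$

Theorem 2.6 completes the proof. ∎

**Remark 4.3.** In [1], the bounds for independent and for mean-independent roundoffs nearly coincide when $\rho_n$ is small. For deep trees the two models differ.

Consider sequential summation with independent admissible roundoffs. The products $W_k\equiv\prod_{j>k}(1+\delta_j)$, read in reverse order, form a positive martingale with mean one. By Ville's maximal inequality, they are all at most $2/\delta$ with probability at least $1-\delta/2$.

The sum $\sum_ks_k\delta_kW_k\mathbf 1_{\{W_k\le2/\delta\}}$, also read in reverse order as in [1, Section 2.3], is a martingale with increments bounded by $2u|s_k|/\delta$. The Azuma–Hoeffding inequality with failure probability $\delta/2$ then gives, with probability at least $1-\delta$,

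$$|e_n|\le\frac{2u\sigma}\delta\sqrt{2\ln(4/\delta)} .$$

For fixed $\delta$, the lower bound in Theorem 4.2 exceeds this by a factor that tends to infinity with $nu^2$. In particular, the shortfall of $R$ in Theorem 2.6 cannot be replaced by a constant multiple of the $(1-\delta)$-quantile of $|R|$.
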